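# Exact Bit Rates for Byzantine-Resilient State Tracking over Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that jointly track an unstable system must exchange data at a positive rate. In hostile deployments the data travel over links that lose packets and through peers that lie. Data-rate theorems assume honest agents, whereas resilient observers assume unlimited bandwidth. We determine the link rates required when neither assumption holds. The result covers every directed network, every family of possible Byzantine sets, and smooth nonlinear plants with small bounded noise.

Up to the boundary of the rate region, tracking is possible exactly when two conditions hold. The first is a detectability condition that does not involve the rates. The second asks that, once the faulty agents are deleted, the capacity entering each group of agents exceed the entropy of the dynamics hidden from that group. Thus, whenever unknown liars can be tolerated at all, they cost no more bandwidth than known crashed agents. The algorithm needs no feedback, agreement, cryptography or shared randomness. It uses private coins, and we show that it must.

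## 1 Introduction

Sensor networks, vehicle fleets and power grids rely on agents that each see part of a changing state and must estimate all of it. Mclaughlin, Ding, Erdogmus and Su [1] study this task over directed links that drop packets without telling the sender. They give a hierarchical push-sum algorithm for linear dynamics with a positive semidefinite matrix of norm at most one, real-valued messages and honest agents. They leave nonlinear dynamics and adversarial sensors open.

Behind these problems lies a more basic one: which networks can support tracking at all? We answer it for links of finite capacity.

Let $c(F,S)$ be the capacity entering a set $S$ of agents after a possible faulty set $F$ is deleted. Let $\mathcal H(S)$ be the rate at which the plant creates uncertainty that the sensors of $S$ cannot see. For a linear plant, $\mathcal H(S)=\sum\log^+|\lambda|$, summed over the eigenvalues unobservable from $S$. Consider two conditions.

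1. After any *two* possible faulty sets are deleted, the sensors that can still reach any remaining agent make the plant detectable.
2. After any *one* possible faulty set $F$ is deleted, $c(F,S)\ge\mathcal H(S)$ for all $S$.

We prove that both are necessary, and that they are sufficient when the inequalities are strict.

Sufficiency is the difficult direction. Near capacity, agents on a cycle must forward data before any of them can decode it. A forged message then contaminates everything mixed with it, and an honest relay looks the same as the forger. The agents may be unable to agree on whom to blame, or even to ask for a retransmission.

**Contributions.**

- We characterize the link rates that permit Byzantine-resilient tracking, up to the boundary (Theorems 1 and 3). With probability at least $1-\delta$, the error bound holds for all honest agents and all times at once.
- We express the conditions through Lyapunov exponents (Theorem 2). For linear plants this gives the best exponential convergence rate. We also determine what a rarely used parameter server can add (Corollaries 1 and 2).
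- We show that, against $f$ faults, deterministic algorithms can need $f+1$ times the optimal rates (Proposition 1).

## 2 Related Work

### 2.1 Data-rate theorems

For one sensor and a linear plant, the critical rate is $\sum\log^+|\lambda|$ [2, 3]. Extensions to several honest sensors and to networks appear in [4, 5, 6], under structural assumptions on how the modes are observed. For nonlinear plants with a fully observed state, the critical rate for an error proportional to the initial uncertainty is the restoration entropy [7, 8]. Our $\mathcal H(S)$ is a conditional version of that quantity.

### 2.2 Fault-tolerant algorithms

A central estimator can tolerate $f$ corrupted sensors only if it could do without any $2f$ of them [9]. Mitra and Sundaram [10] study networks of Byzantine agents that exchange real numbers. For linear plants they prove that our first condition is necessary. They give an algorithm under a stronger graph condition and ask whether the necessary one suffices [10, Remark 3].

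In network coding, rates at which corrupted links count only as erased ones are known for suitably limited adversaries that control unit-capacity links [11]. Adversarial nodes are harder, and exact capacities were obtained for special networks [12]. For Byzantine broadcast with unequal capacities, Liang and Vaidya [13] reach a third of the capacity, assuming $3f+1$ agents and connectivity $2f+1$.

### 2.3 Comparison with Previous Work

The closest works are [10] and [13]. Unlike [10], we obtain matching conditions, finite bit rates and nonlinear plants. Unlike [13], we treat correlated sources and networks on which Byzantine agreement is impossible.

Several tools are borrowed. Random linear network coding of correlated sources is from [14], prime fingerprints are from [15], and filtering candidates with short hashes appears in [11]. Our rule for accepting a candidate adapts the path rules of reliable communication [16, 17]. Paying for a bounded number of expensive failures is the idea of dispute control [18, 13].

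The new steps replace agreement and feedback. Agents blacklist the *history* of a message rather than its sender, and agents in trouble publish enough to repair the damage without being asked.

## 3 Problem Formulation

### 3.1 System Model

Let $G=(V,E)$ be a directed graph on $N$ agents that operate in synchronous rounds. In each round, the tail of link $e$ may send a packet of $b_e\ge1$ bits on it. Different links may carry different packets. Each agent draws a fresh private random string in every round. The agents know the model, and local computation is unrestricted. Logarithms are binary.

### 3.2 Threat Model

Packets are dropped as in [1], without notice to the sender.

**Assumption 1.** Link $e$ delivers its packet at least once in any $B_e$ consecutive rounds.

Put $c_e=b_e/B_e$. For disjoint $F,S\subseteq V$, let $c(F,S)$ be the sum of $c_e$ over the links from $V\setminus(F\cup S)$ to $S$.

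A family $\mathcal F$ of subsets of $V$ is given, such as all sets of size at most $f$. An unknown set $F^*\in\mathcal F$ is *faulty*, and the other agents are *honest*. One adversary chooses the faulty agents' packets, the drops, the initial state and the noise. It sees everything, including each random string as soon as it is drawn. It does not see future random strings.

### 3.3 State Dynamics and Local Observation Models

The state $w[t]\in\mathbb R^d$ and the measurements satisfy
$$w[t+1]=\phi(w[t])+\zeta[t],\qquad y_j[t]=h_j(w[t])+\xi_j[t].$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

**Assumption 2.** The Jacobians $\phi'$ and $h_j'$ are uniformly continuous on $\mathbb R^d$, with operator norms at most some $L\ge1$. A nonempty set $\mathcal W$ contains the $r_0$-neighborhood of $\phi(\mathcal W)$ for some $r_0>0$.

This includes all linear plants, with $\mathcal W=\mathbb R^d$. After a cutoff, it also includes all $C^1$ plants on a compact trapping region.

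**Definition 1.** The plant is *trackable* if for every $\delta>0$ there are $C,\bar\eta>0$ such that, for all $\eta\in(0,\bar\eta]$ and $\bar x\in\mathcal W$, some algorithm has the following property. Against every adversary obeying
$$|w[0]-\bar x|\le\eta,\qquad|\zeta[t]|\le\eta,\qquad\|\xi_j[t]\|\le\eta,$$
with probability at least $1-\delta$,
$$|\hat w_j[t]-w[t]|\le C\eta\quad\text{for all honest }j\text{ and all }t\ge0.$$
The estimate $\hat w_j[t]$ uses only what agent $j$ has seen before round $t$.

## 4 Fundamental Limits

Let $\Phi_t(x)$ be the Jacobian of $\phi^t$ at $x$. Let $J_S(x,T)$ stack the matrices $h_j'(\phi^tx)\Phi_t(x)$ for $j\in S$ and $0\le t<T$. Define
$$P_S(x,T)=\Phi_T\,(I+J_S^\top J_S)^{-1}\Phi_T^\top,\qquad
\mathcal H(S)=\limsup_{T\to\infty}\frac1{2T}\sup_{x\in\mathcal W}\log\det\big(I+P_S(x,T)\big).$$
Call $S$ *detecting* if there are $L_1\ge1$ and $\gamma\in(0,1)$ such that
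$$|\Phi_T(x)z|\le L_1\big(\gamma^T|z|+\|J_S(x,T)z\|\big)\qquad\text{for all }x\in\mathcal W,\ z\in\mathbb R^d,\ T\ge0.\tag{1}$$
We fix $L_1,\gamma$ that work for all detecting sets. Supersets of detecting sets are detecting. The function $\mathcal H$ is nonincreasing in $S$ and takes values in $[0,d\log L]$.

The two conditions are as follows.

- **(I)** For all $F,F'\in\mathcal F$ and $j\notin F\cup F'$, the set of agents with a path to $j$ that avoids $F\cup F'$ is detecting. This set includes $j$.
- **(II)** For all $F\in\mathcal F$ and nonempty $S\subseteq V\setminus F$, we have $c(F,S)\ge\mathcal H(S)$.

**Theorem 1.** *If the plant is trackable, then (I) and (II) hold. It is enough that Definition 1 hold for $\delta=1/3$.*

Both conditions have an intrinsic form. Let $\mathcal N_S(x)=\bigcap_T\ker J_S(x,T)$ be the space of directions hidden from $S$, and let $\Pi(x)$ be the orthogonal projection onto it. Since $\phi'(x)\mathcal N_S(x)\subseteq\mathcal N_S(\phi x)$, the matrices $\Psi_t(x)=\Phi_t(x)\Pi(x)$ form a cocycle. For an ergodic invariant probability measure $\mu$ on $\mathcal W$, let $\lambda_1^S(\mu)\ge\dots\ge\lambda_d^S(\mu)\ge-\infty$ be its Lyapunov exponents.

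**Theorem 2.** *If $\mathcal W$ is compact, then*
$$\mathcal H(S)=\max_\mu\sum_i\lambda_i^S(\mu)^+,$$
*and $S$ is detecting if and only if $\lambda^S_1(\mu)<0$ for every $\mu$.*

*If $\phi(w)=Aw$ and $h_j(w)=H_jw$, then $\mathcal H(S)=\sum_\lambda\log^+|\lambda|$, and $S$ is detecting if and only if all $|\lambda|<1$. Here $\lambda$ ranges, with multiplicity, over the eigenvalues of $A$ on the unobservable subspace of $S$.*

Both theorems are proved in Appendix A.

## 5 Coded Forwarding in the Presence of Byzantine Agents

For the construction, assume (I), and assume that (II) is strict for every non-detecting $S$.

**Parameters.** Choose $\theta>0$ with $c(F,S)\ge\mathcal H(S)+2\theta$ in all these cases. Choose an integer $R\ge\max\{N,3,\max_e1/c_e\}$ such that
$$(1-N/R)(1-3/R)(s+2\theta)\ge s+\theta\qquad(0\le s\le d\log L).\tag{2}$$
Set
$$\Delta_0=L_1(1+5d)+2,\qquad\Delta(\omega)=LL_1(2\Delta_0+5d\omega)+1,$$
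$$\Delta_1=\Delta(1),\qquad\tau=(2R+1)\Delta_1,\qquad\Delta_2=\Delta(\tau).$$

Let $T$ be a sufficiently large multiple of $R$. A *constant*, including one implicit in $O(\cdot)$, is independent of $T$, $\eta$ and time. Choose a prime $p$ with $T/R^3\le\log p\le T/R^3+1$, and put
$$n_e=\Big\lfloor\frac{(1-1/R)c_eT}{R\log p}\Big\rfloor,\qquad\text{so that}\qquad n_e\log p\ge(1-3/R)\frac{c_eT}{R}.\tag{3}$$

Put $\sigma=2(T+1)L^T\eta$. Choose $\rho>0$ so that $\Phi_T(\cdot)$ and $J_V(\cdot,T)$ vary by at most $1/(2\Delta_0)$ in operator norm on every ball of radius $2\sqrt d\rho$. The bound $\bar\eta$ is chosen last, and it will ensure $2\Delta_0\sigma\le\rho$.

**Periods and slots.** Period $m$ consists of rounds $mT,\dots,(m+1)T-1$ and is divided into $R$ equal *slots*. By sending each packet $B_e$ times, link $e$ reliably carries $c_eT/R-O(1)$ bits per slot. *Epoch $m$* refers to the measurements taken in period $m$, and $x_m=w[mT]$.

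**Samples.** Let $Y_j(x)=\sigma^{-1}(h_j(\phi^tx))_{t<T}$, and let $Y(x)$ stack all the $Y_j(x)$. For epoch $m$, agent $j$ uses its estimate $\hat w_j[mT]$ to choose two objects.

- Its *cell* is $q_j=\lfloor\hat w_j[mT]/\rho\rfloor\in\mathbb Z^d$.
- Its list $I_j$ consists of $d$ coordinates of $Y_j$ such that $\|Jz\|\le d\,\|(Jz)_{I_j}\|$ for all $z$, where $J=J_{\{j\}}(\hat w_j[mT],T)$.

To find $I_j$, take rows of $J$ that form a basis of maximal volume of its row space, and pad the list if needed. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$.

The *sample* $u_j\in\mathbb Z^d$ consists of the selected measurements, divided by $\sigma$ and rounded. The choice of $\sigma$ gives
$$\|u_j-Y_j(x_m)_{I_j}\|\le1,\qquad|x_{m+1}-\phi^T(x_m)|\le\sigma.\tag{4}$$
Let $\ell=\lceil R^3(1+\log L)\rceil$. The map $\iota:\mathbb Z^d\to\mathbb F_p^{d\ell}$ lists the base-$p$ digits of each coordinate modulo $p^\ell$.

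**Messages.** A *code* assigns a matrix $\Lambda_{e,r}(q)$ over $\mathbb F_p$, with $n_e$ rows, to every link, slot and cell. Each agent keeps a blacklist, initially empty, which Algorithm 2 updates.

> **Algorithm 1: Coded forwarding** (agent $j$, epoch $m$, run in period $m+1$)
>
> For $r=1,\dots,R$:
>
> 1. Form the *input* $s$ by concatenating $\iota(u_j)$ with one block for each incoming link and each earlier slot. The block is the received payload if that message was accepted, and zero otherwise.
> 2. On each outgoing link $e$, send the *payload* $\Lambda_{e,r}(q_j)s$ and a *header*. The header is a tree whose root carries $(e,r)$, $I_j$ and $q_j\bmod3$. The subtrees below the root are the headers of the messages accepted in earlier slots.
> 3. Accept each incoming message unless its shape is blacklisted. The *shape* is the header tree with only the pairs $(e,r)$ retained.

A missing or malformed message is replaced by a fixed well-formed one. Slots decrease down a header, so there is a constant number $K$ of shapes, and a header has $O(\log T)$ bits.

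To read a header, an agent assigns to the root the unique cell that has the stated residue and is within $\|\cdot\|$-distance one of its own cell. Each other vertex gets its cell from its parent's cell in the same way. Each vertex $\nu$ also names $d$ coordinates $Y_\nu$ of $Y$.

Suppose an integer vector $a_\nu\in\mathbb Z^d$ is given at every vertex. Repeating steps 1 and 2 from the leaves upward, with $a_\nu$ in place of the samples, produces an input and a payload at the root.

**Definition 2.** A message is *$\omega$-valid at $x$* if some assignment with $\|a_\nu-Y_\nu(x)\|\le\omega$ for all $\nu$ produces its payload. A sample is $\omega$-valid at $x$ if $\iota(u_j)=\iota(a)$ for some integer vector $a$ with $\|a-Y_j(x)_{I_j}\|\le\omega$.

Vertices that name the same agent may receive different vectors. The agents therefore never have to agree on a faulty sensor's sample.

Call epoch $m$ *regular* if $|\hat w_j[mT]-x_m|\le\rho/2$ for all honest $j$. In a regular epoch, honest cells are within distance one of each other. Hence every honest agent reads an honest sender's header exactly as the sender does.

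**Lemma 1.** *For large $T$ there is a code with the following property. Let epoch $m$ be regular, and let $S$ be a set of honest agents. Suppose that every honest agent outside $S$ accepted only messages that are $\tau$-valid at $x_m$. Fix $j\in S$, and let $U$ be the set of agents with a path to $j$ that avoids $F^*$. Suppose that $|x-x_m|\le2\Delta_0\sigma$ and that the following are $\tau$-valid at $x$:*

*(a) the samples of the agents in $S\cap U$;*

*(b) every message from an agent in $U\setminus S$ to an agent in $U$ that was rejected or whose receiver is in $S$.*

*Then $\|Y(x)-Y(x_m)\|\le\Delta_2$.*

The proof is in Appendix B.

## 6 State Tracking

Algorithm 1 leaves at least $T/R^3-O(\log T)$ bits unused on each link in each slot. We use them for *bulletins*. At the start of each period, each agent issues a bulletin of $\lfloor T/(2N^NR^3)\rfloor$ bits. It is copied along every simple path, one hop per slot, and arrives within the period. It arrives intact along every path of honest agents, including the trivial path from an agent to itself. A bulletin has two halves.

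**Records.** Each agent has one queue for its own samples and one for each incoming link. The *record* of epoch $m$ contains $m\bmod T$, together with $(I_j,\iota(u_j))$ or with the $R$ messages received on the link.

The queues share the first half of the bulletin equally. Records have $O(T)$ bits, so after padding and framing each takes a constant number $\kappa$ of periods. Whenever a queue is free, it starts the waiting record with the oldest epoch. A reader assigns a record to the latest past epoch with the stated residue. It keeps the first record for each path, queue and epoch.

**Fingerprints.** Define the constants
$$D_0=(2\kappa+4)^K,\qquad D=2+(2\kappa+1)(D_0+1).$$
In each period, agent $i$ draws $\pi_i$ uniformly from the first $T^2$ primes larger than $T$. The second half of its bulletin contains $\pi_i$ and the pair $(I_i,u_i\bmod\pi_i)$ for each of the previous $D$ epochs. This takes $O(\log T)$ bits.

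A fingerprint *matches* $x$ if some integer vector $a$ with $\|a-Y_i(x)_{I_i}\|\le1$ has the stated residues. Agent $j$ *certifies* $x$ for epoch $m$ if there is $F\in\mathcal F$ with $j\notin F$ such that, on every simple path to $j$ avoiding $F$, the current bulletin has a fingerprint for epoch $m$ that matches $x$.

Each agent resolves the epochs in order. Let $\mathcal B_{j,m}$ be the closed ball of radius $\Delta_0\sigma$ around a point $\hat x_{j,m}$, where $\hat x_{j,0}=\bar x$.

> **Algorithm 2: Collaborative tracking** (agent $j$, each period from period 2 on)
>
> Let $m$ be the oldest unresolved epoch.
>
> 1. **Guess**, before this period's primes are drawn. On the first attempt at $m$, choose a point of $\mathcal B_{j,m}$ at which the agent's own sample and all its accepted messages of epoch $m$ are $\tau$-valid. On later attempts, for each subfamily of the records held for epoch $m$, choose a point of $\mathcal B_{j,m}$ at which all their contents are $\tau$-valid. Skip any choice that does not exist.
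> 2. **Certify**, at the end of the period. Look for a certified $x\in\mathcal B_{j,m}$ with $\|Y(x)-Y(x')\|\le\Delta_2$ for some guess $x'$. If one exists, declare $m$ resolved and set $\hat x_{j,m+1}=\phi^T(x)$.
> 3. **Audit**, if $m$ was just resolved. An accepted message of epoch $m$ and slot $r$ *fails* if it is not $2r\Delta_1$-valid at $x$. Permanently blacklist the shapes of all failing messages.
> 4. **Report.** If this was the first attempt, and either $m$ is unresolved or a message failed, the agent is *troubled* in epoch $m$. It then enters the records of epoch $m$ in all its queues.

An agent that rejects a message also enters that epoch's record in the queue of that link, at the end of the period. No record is entered twice. All choices of points are made from compact sets, and we take the lexicographically least point.

In every period, agent $j$ outputs $\hat w_j[t]=\phi^{t-mT}(\hat x_{j,m})$, where $m$ is its oldest unresolved epoch at the start of the period.

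**Theorem 3.** *Suppose that (I) holds and that $c(F,S)>\mathcal H(S)$ for all $F\in\mathcal F$ and all nonempty non-detecting $S\subseteq V\setminus F$. Then the plant is trackable, by Algorithms 1 and 2.*

Theorem 3 and the following corollaries are proved in Appendix C.

**Corollary 1 (convergence rate).** *Let the plant be linear and let $\alpha\ge0$. In Definition 1, bound $\zeta[t-1]$ and $\xi_j[t]$ by $\eta2^{-\alpha t}$, require the error to be at most $C\eta2^{-\alpha t}$, and allow every $\eta>0$. Theorems 1 and 3 then hold with $\mathcal H(S)=\sum_\lambda(\alpha+\log|\lambda|)^+$, where $S$ counts as detecting if all its unobservable eigenvalues satisfy $|\lambda|<2^{-\alpha}$.*

Following [1], now add an honest parameter server. It exchanges one bit in each direction with each of some designated agents every $\Gamma$ rounds, and it need not track the state. Let $G^+$ be $G$ with links added between all pairs of designated agents.

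**Corollary 2 (hierarchical networks).** *If the plant is trackable for every $\Gamma$, then (I) holds in $G^+$ and (II) holds in $G$. The converse holds if (II) is strict for every non-detecting $S$. Strictness is not needed when $S$ and $V\setminus(F\cup S)$ both contain a designated agent.*

**Remark 1.** A server used arbitrarily rarely can therefore supply missing connectivity but not missing bandwidth. The assumption on the dynamics in [1] gives $\mathcal H\equiv0$, so there (II) holds automatically.

## 7 An Example

Let $\phi(w)=aw$ with $a>1$. Suppose that $2f+1$ agents measure $w$. Each has one link, of rate $c$, to a further agent that has no sensor. There are no other links, and at most $f$ agents are faulty.

**Proposition 1.** *This plant is trackable if $(f+1)c>\log a$. It is not trackable by deterministic algorithms if $c<\log a$.*

*Proof.* The first claim is Theorem 3. For the second, let each link deliver only in every $B_e$-th round, and take zero noise. The last sensor has at most $2^{cT}$ delivered transcripts in $T$ rounds. Hence two initial states at distance at least $2\eta2^{-cT}$ give it the same transcript.

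Let $f$ of the other sensors act on the first trajectory and the remaining $f$ on the second. Both trajectories are then consistent with what the receiver sees. At time $T$ they differ by at least $2\eta(a2^{-c})^T$, which is unbounded. ∎

## 8 Conclusion

We have determined the link rates that permit Byzantine-resilient tracking on any directed network. Faults count twice in the connectivity requirement and once in the bandwidth requirement.

The result identifies a threshold and has the usual limitations of such theorems. The constant $C$ is very large, decoding uses exhaustive search, and equality in (II) is not decided. For nonlinear plants, the noise and the initial error must be small. The noise is worst-case, so there is no statistical averaging of the kind obtained in [1]. The deterministic rate region and the case of wireless broadcast links remain open.

## Appendix A: Fundamental Limits

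Write $\mathcal E=\{z:|z|^2+|J_S(x,T)z|^2\le1\}$. Then $\Phi_T\mathcal E$ is the image of the unit ball under $P_S^{1/2}$.

### A.1 An Auxiliary Lemma

**Lemma 2.** *Suppose there are $1\le T_0\le T_1$ and $L'$ such that*
$$|\Phi_{T_0}(x)z|\le\max\{|z|/2,\ L'\|J_S(x,T_1)z\|\}$$
*for all $x\in\mathcal W$ and all $z$. Then $S$ is detecting.*

*Proof.* For $T\ge T_1$, put $k=\lfloor(T-T_1)/T_0\rfloor+1$. Applying the hypothesis at times $0,T_0,\dots,(k-1)T_0$ gives
$$|\Phi_{kT_0}z|\le\max\{2^{-k}|z|,\ L'\|J_S(x,T)z\|\}.$$
The remaining steps cost a factor of at most $L^{T_1}$. For $T<T_1$, use $|\Phi_Tz|\le L^{T_1}|z|$. ∎

### A.2 Proof of Theorem 1

We may assume $C\ge1$. In both parts we fix $x\in\mathcal W$ and $T$, take $\bar x=x$, and then let $\eta$ be sufficiently small.

**Condition (II).** Let the agents of $F$ be silent, and let link $e$ deliver only in every $B_e$-th round. At most $Tc(F,S)$ bits enter $S$ before time $T$.

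Choose a maximal family $z_1,\dots,z_M\in\mathcal E$ whose images under $\Phi_T$ are pairwise more than $4C+1$ apart. Balls of radius $4C+2$ around these images cover the $1$-neighborhood of $\Phi_T\mathcal E$. This neighborhood contains the image of the unit ball under $(I+P_S)^{1/2}$. Comparing volumes gives
$$M\ge(4C+2)^{-d}\det(I+P_S)^{1/2}.$$

In scenario $k$, take $w[0]=x+\eta z_k/2$ and $\zeta=0$. For $i\in S$ and $t<T$, choose the measurement noise so that $y_i[t]=h_i(\phi^tx)$. This noise has size at most $\eta/2+o(\eta)$, so it is admissible. The $M$ final states are pairwise more than $2C\eta$ apart.

Fix $j\in S$. By averaging, some choice of all random strings makes $\hat w_j[T]$ accurate in at least $2M/3$ scenarios. These estimates are distinct, and they are determined by the bits entering $S$. Hence $2M/3\le2^{Tc(F,S)}$. Taking the supremum over $x$ and letting $T\to\infty$ proves (II).

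**Condition (I).** Let $S$ be the set in (I). Every link entering $S$ comes from $F\cup F'$. Take two admissible trajectories $w,w'$ that give $S$ the same measurements before time $T$.

We build two executions round by round, with the same random strings and no drops.

- In the first, the state is $w$ and $F$ is faulty. The agents of $F\setminus F'$ send into $S$ what they send in the second execution.
- In the second, the state is $w'$ and $F'$ is faulty. The agents of $F'\setminus F$ send into $S$ what they send in the first execution.

All other faulty packets are zero. By induction on rounds, the agents of $S$ see the same history in both executions. Both executions succeed together with probability at least $1/3$, so $|w[T]-w'[T]|\le2C\eta$.

Apply this to $w'[t]=\phi^tx$ and $w[t]=\phi^tx+\eta z_t/2$, and put $C_1=4C$. We obtain $|z_T|\le C_1$ whenever
$$|z_0|\le1,\qquad|z_{t+1}-\phi'(\phi^tx)z_t|\le1,\qquad\|h_i'(\phi^tx)z_t\|\le1\qquad(i\in S,\ t<T).\tag{5}$$

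Let $T_0=\lceil2C_1^2\rceil$, and suppose $|z|\le1$ and $\|J_S(x,T_0)z\|\le1/T_0$. Taking $z_t=\Phi_tz$ in (5) shows that $|\Phi_tz|\le C_1$ for all $t\le T_0$. It follows that $z_t=t\Phi_tz/C_1$ also satisfies (5) with $T=T_0$. Hence $|\Phi_{T_0}z|\le C_1^2/T_0\le1/2$. By homogeneity, Lemma 2 applies. ∎

### A.3 Proof of Theorem 2

We use the following result [19, Theorem A.3]. For a continuous map of a compact metric space and a subadditive sequence of upper semicontinuous functions $f_T$ with values in $[-\infty,\infty)$,
$$\lim_T\frac1T\max_xf_T(x)=\max_{\mu\text{ ergodic}}\lim_T\frac1T\int f_T\,d\mu.\tag{6}$$
By Kingman's theorem, the inner limit equals the $\mu$-almost sure limit of $f_T/T$.

**Subadditivity.** Put $f_T(x)=\frac12\log\det(I+P_S(x,T))$, which is continuous in $x$. Let $z$ be a standard Gaussian vector. Let $O$ and $O'$ be the linearized outputs of $S$ on $[0,T)$ and $[T,T+T')$. Let $X$ and $X'$ be $\Phi_Tz$ and $\Phi_{T+T'}z$. Add independent standard Gaussian noise to all four. In terms of mutual information,
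$$f_{T+T'}(x)=\mathrm I(z;X'\mid O,O')\le\mathrm I(z;X\mid O,O')+\mathrm I(z;X'\mid O,O',X).$$
The first term is at most $f_T(x)$, since conditioning reduces a Gaussian covariance. The second is at most $f_{T'}(\phi^Tx)$, since $\operatorname{Cov}(\Phi_Tz\mid O,X)\preceq I$ and posterior covariances are monotone in the prior covariance.

By (6), it suffices to show that $f_T/T\to\chi:=\sum_i\lambda_i^S(\mu)^+$ almost surely for each ergodic $\mu$.

**Lower bound.** Put $\psi_T=\max_{0\le k\le d}\log\|\wedge^k\Psi_T\|_{\rm op}$. This sequence is nonnegative and subadditive, and $\psi_T/T\to\chi$ almost surely and in mean. Since $\mathcal E$ contains the unit ball of $\mathcal N_S(x)$, we have $P_S\succeq\Psi_T\Psi_T^\top$. Hence $f_T\ge\psi_T$.

**Upper bound.** For each $x$ there is $k$ such that
$$\operatorname{dist}(z,\mathcal N_S(x))\le k\|J_S(x,k)z\|\quad\text{for all }z.$$
Fix $k$ for which this holds on a set of positive measure. By Birkhoff's theorem, a typical orbit $x^t=\phi^tx$ visits that set with gaps $o(T)$ during $[0,T]$.

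For $z\in\mathcal E$, the distance from $\Phi_tz$ to $\mathcal N_S(x^t)$ is at most $1$ at time $0$. It is at most $k$ at visits $t\le T-k$, and it grows by at most a factor $L$ per step. It is therefore at most $2^{o(T)}$ throughout.

Put $a_t=\Pi(x^t)\Phi_tz$, $e_0=a_0$ and $e_t=a_t-\phi'(x^{t-1})a_{t-1}$. Then $e_t\in\mathcal N_S(x^t)$, $|e_t|\le2^{o(T)}$ and $a_T=\sum_{s\le T}\Psi_{T-s}(x^s)e_s$. By the Cauchy–Schwarz inequality,
$$I+P_S\preceq2^{o(T)}\Big(I+\sum_{s\le T}\Psi_{T-s}(x^s)\Psi_{T-s}(x^s)^\top\Big).$$

By the Cauchy–Binet formula, the determinant of the bracket is a sum of $T^{O(1)}$ terms $|v_1\wedge\dots\wedge v_l|^2$. Here $0\le l\le d$, each $v_i$ is a column of $\Psi_{T-s_i}(x^{s_i})$, and $s_1\le\dots\le s_l\le s_{l+1}:=T$. Building the wedge product in time order gives, for every $n$,
$$\log|v_1\wedge\dots\wedge v_l|\le\sum_i\psi_{s_{i+1}-s_i}(x^{s_i})\le\frac1n\sum_{t<T}\psi_n(x^t)+O(n).$$
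For the second inequality, cut the intervals at the times in one residue class modulo $n$, and average over the classes. Birkhoff's theorem now gives $\limsup f_T/T\le\frac1n\int\psi_n\,d\mu$. The right side tends to $\chi$ as $n\to\infty$.

**Detectability.** If (1) holds, then $\lambda_1^S(\mu)\le\log\gamma<0$ for every $\mu$.

Conversely, suppose that all top exponents are negative. The graph of $\mathcal N_S$ is closed, so $\log\|\Psi_T\|_{\rm op}$ is upper semicontinuous. By (6), there is $T_0$ with $\|\Psi_{T_0}\|_{\rm op}\le1/4$ on $\mathcal W$. On the compact set
$$\{(x,z):x\in\mathcal W,\ |z|=1,\ |\Phi_{T_0}(x)z|\ge1/2\}$$
we therefore have $z\notin\mathcal N_S(x)$. By compactness, $\|J_S(x,T_1)z\|$ has a positive lower bound there for some $T_1\ge T_0$. Lemma 2 applies.

**Linear plants.** None of the matrices depends on $x$, so the same proof applies over a one-point space. The finite exponents are the numbers $\log|\lambda|$ with $\lambda\ne0$. ∎

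## Appendix B: Coded Forwarding

Identify cell $q$ with the cube $\rho(q+[0,1)^d)$. For each cell at distance less than $\rho$ from $\mathcal W$, fix a *base point* in $\mathcal W$ within $\rho$ of the cell. For small $\eta$, the cell containing $x_m$ has a base point, by Assumption 2.

### B.1 Auxiliary Lemmas

**Lemma 3.** *Fix $M\ge1$. For large $T$, all $x\in\mathcal W$ and all $S$, the set*
$$\mathcal K=\{z:|z|\le M,\ \|J_S(x,T)z\|\le M\}$$
*has a net of at most $2^{T(\mathcal H(S)+\theta/2)}$ points, in the following sense. Every $z\in\mathcal K$ has a net point $z'$ with $\|J_V(x,T)(z-z')\|\le T$.*

*Proof.* For $y\in\mathcal W$, let $\mathcal K'(y)=\{z:|z|\le2M,\ \|J_S(y,k)z\|\le2M\}$. Its image under $\Phi_k(y)$ lies in an ellipsoid with semi-axes $O(\sqrt{k\mu_i})$, where the $\mu_i$ are the eigenvalues of $P_S(y,k)$. This image can be split into
$$\prod_i\big(1+O(\sqrt{k\mu_i})\big)\le O(k^{d/2})\det(I+P_S(y,k))^{1/2}$$
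sets of diameter at most one. Fix $k$ so large that this is at most $2^{k(\mathcal H(S)+\theta/4)}$ for all $y$ and $S$.

First split $\mathcal K$ into $O(1)$ parts of diameter at most one. Suppose a part $Q$ has $\operatorname{diam}\Phi_{ik}Q\le1$, where $(i+1)k\le T$. For $z_0\in Q$ we have $\Phi_{ik}(Q-z_0)\subseteq\mathcal K'(\phi^{ik}x)$. Hence $Q$ splits into at most $2^{k(\mathcal H(S)+\theta/4)}$ parts whose images under $\Phi_{(i+1)k}$ have diameter at most one.

After $\lfloor T/k\rfloor$ such steps, $J_V(x,T)z$ varies by at most $L^k\le T$ on each part. Take one point from each part. ∎

**Lemma 4.** *Let epoch $m$ be regular, and let $x^\circ$ be the base point of the cell containing $x_m$. Let $|x-x_m|\le2\Delta_0\sigma$ and $z=(x-x_m)/\sigma$. Suppose that $\omega\ge1$ and that $\|u_i-Y_i(x)_{I_i}\|\le\omega$ for all $i$ in a set $S$ of honest agents. Then:*

*(a) $\|J_S(x^\circ,T)z\|\le5d\omega$.*

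*(b) If $S$ is detecting, then $\|Y(x)-Y(x_m)\|\le\Delta(\omega)$.*

*(c) If $S$ is detecting and $\omega=1$, then $|\phi^T(x)-x_{m+1}|\le\Delta_0\sigma$.*

*Proof.* By the choice of $\rho$, for $y=x^\circ$ and for $y=\hat w_i[mT]$ with $i$ honest,
$$\|Y(x)-Y(x_m)-J_V(y,T)z\|\le1,\qquad|\phi^T(x)-\phi^T(x_m)-\sigma\Phi_T(y)z|\le\sigma.\tag{7}$$
Let $i\in S$. By (4) and (7), the selected coordinates of $J_{\{i\}}(\hat w_i[mT],T)z$ are at most $\omega+2$ in modulus. All its coordinates are then at most $d(\omega+2)$. By (7), moving to $x^\circ$ adds at most $2$. This proves (a).

If $S$ is detecting, (1) gives $|\Phi_t(x^\circ)z|\le L_1(2\Delta_0\gamma^t+5d\omega)$ for $t\le T$. Together with (7), this proves (b). Since $2\Delta_0\gamma^T\le1$ for large $T$, the case $t=T$, (4) and (7) prove (c). ∎

### B.2 Code Construction

Choose all matrices $\Lambda_{e,r}(q)$ independently and uniformly. Fix a cell $q$ with base point $x^\circ$. Call a cell *nearby* if it is within distance $R+1$ of $q$. For a header vertex $\nu$, let $J_\nu$ be the rows of $J_V(x^\circ,T)$ that it names.

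For $z\in\mathbb R^d$, define $\Xi_{e,r}(z)$ as follows. Take any header with root $(e,r)$ and nearby cells at its vertices. Take any two assignments $a,a'$ with
$$\|a'_\nu-a_\nu-J_\nu z\|\le2T\quad\text{for all }\nu.\tag{8}$$
Then $\Xi_{e,r}(z)$ is the set of all differences between the two resulting inputs at the root.

We claim that $|\Xi_{e,r}(z)|\le T^{O(1)}$. There are $T^{O(1)}$ headers and $T^{O(1)}$ choices of the integer differences $a'_\nu-a_\nu$. Given such a difference, $\iota(a'_\nu)-\iota(a_\nu)$ is determined by at most $d\ell=O(1)$ carries. By linearity, these data determine the difference of the inputs. Note also that $\Xi_{e,r}(z)$ depends only on the matrices of slots before $r$.

Call $(e,r)$ *blind to $z$* if, for some nearby $q'$, the matrix $\Lambda_{e,r}(q')$ annihilates a nonzero vector of $\Xi_{e,r}(z)$. Conditional on the earlier slots, this has probability at most $T^{O(1)}p^{-n_e}$, independently for different links. The *weight* of a set of pairs $(e,r)$ is $\sum n_e\log p$. A fixed set of weight $W$ is therefore entirely blind to $z$ with probability at most $T^{O(1)}2^{-W}$.

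Take the nets of Lemma 3 at $x^\circ$, with $M=\max\{2\Delta_0,5d\tau\}$. Call $q$ *bad* if, for some $S$ and some $z$ in the net of $S$, the pairs blind to $z$ have weight at least $T(\mathcal H(S)+\theta)$. There are only constantly many sets of pairs. By a union bound, $q$ is bad with probability at most $T^{O(1)}2^{-\theta T/2}$.

The Lovász local lemma [20] states that finitely many events can be avoided simultaneously if each has probability at most $\varepsilon$, each is mutually independent of all but $k$ of the others, and $\mathrm e\,\varepsilon(k+1)\le1$. Here $k\le(4R+5)^d$, so the lemma applies for large $T$. Each event involves finitely many variables with finite ranges. By compactness, there is a code with no bad cell. We fix such a code.

### B.3 Proof of Lemma 1

For $0\le r\le R$, let $Z_r$ consist of $S\cap U$ together with the agents of $U$ whose sample and accepted messages of slots at most $r$ are all $\tau$-valid at $x$. Then $Z_0\supseteq\dots\supseteq Z_R\ni j$.

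By hypothesis (a), every $i\in Z_0$ has $\iota(u_i)=\iota(a)$ for some $a$ within $\tau$ of $Y_i(x)_{I_i}$. We have
$$\|a-u_i\|\le\tau+2\Delta_0L^T+1<(2L)^T\le p^\ell,$$
so $a=u_i$. Thus Lemma 4 applies to $Z_0$ with $\omega=\tau$. If $Z_0$ is detecting, part (b) of that lemma finishes the proof.

Suppose that $Z_0$ is not detecting. Then no $Z_r$ is detecting. By Lemma 4(a), the vector $z=(x-x_m)/\sigma$ lies in the set $\mathcal K$ for $Z_0$. Let $z'$ be its net point.

At least $R-N$ slots $r$ satisfy $Z_r=Z_{r-1}$. Fix such a slot and a link $e=(i,i')$ with $i'\in Z_r$ and $i\notin F^*\cup Z_r$. We show that $(e,r)$ is blind to $z'$.

We have $i\in U\setminus S$, so the sample and accepted messages of $i$ are $\tau$-valid at $x_m$. Its actual input $s$ in slot $r$ is therefore produced by an assignment $a$ with $\|a_\nu-Y_\nu(x_m)\|\le\tau$.

The message on $e$ in slot $r$ is also $\tau$-valid at $x$. If $i'\in S$ or the message was rejected, this is hypothesis (b). Otherwise it follows from $i'\in Z_r$. Hence some assignment $a'$ with $\|a'_\nu-Y_\nu(x)\|\le\tau$ produces an input $s'$ with
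$$\Lambda_{e,r}(q_i)(s'-s)=0.$$

If $s'=s$, then the sample of $i$ and all its accepted messages before slot $r$ would be $\tau$-valid at $x$. This contradicts $i\notin Z_{r-1}$, so $s'\ne s$. By (7),
$$\|a'_\nu-a_\nu-J_\nu z'\|\le2\tau+1+T\le2T.$$
All cells in the header are near the cell containing $x_m$, because the header has depth at most $R$. Thus $s'-s\in\Xi_{e,r}(z')$, and $(e,r)$ is blind to $z'$.

For every $r$ we have $c(F^*,Z_r)\ge\mathcal H(Z_r)+2\theta\ge\mathcal H(Z_0)+2\theta$. By (3) and (2), the pairs blind to $z'$ have weight at least
$$(R-N)(1-3/R)\frac TR\big(\mathcal H(Z_0)+2\theta\big)\ge T\big(\mathcal H(Z_0)+\theta\big).$$
The cell containing $x_m$ is then bad, a contradiction. ∎

## Appendix C: Tracking Analysis

Take $T>2D$. Define $C$ by
$$C\eta=L^{(D+1)T}\big(\Delta_0\sigma+(D+1)T\eta\big).\tag{9}$$
This $C$ does not depend on $\eta$. Choose $\bar\eta$ so that $C\bar\eta\le\rho/2$ and $(L+1)\bar\eta<r_0$.

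### C.1 The Ideal Execution

We first remove fingerprint collisions. In the *ideal execution*, a fingerprint of $i$ that arrives along a path of honest agents matches $x$ exactly when $\|u_i-Y_i(x)_{I_i}\|\le1$. Everything else is unchanged.

Call a queue *honest* if its owner is honest and it holds either the owner's samples or messages from an honest sender. Call an epoch *dirty* if an honest agent rejects a message of that epoch from an honest sender, or if a message of that epoch fails an honest agent's audit. Put
$$g(m)=2+(2\kappa+1)\cdot\#\{\text{dirty epochs}\le m\},\qquad g(-1)=2.$$

**Lemma 5.** *In the ideal execution, the following hold for every $m$.*

*(a) Epoch $m$ is regular.*

*(b) By the end of period $m+g(m)$, all honest agents have resolved epoch $m$, and all records of epochs at most $m$ in honest queues have been sent.*

*(c) $x_{m+1}\in\mathcal B_{j,m+1}$ for every honest $j$.*

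*(d) If $m$ is not dirty, every honest guess $x'$ for it satisfies $\|Y(x')-Y(x_m)\|\le\Delta_2$.*

*(e) At most $D_0$ of the epochs up to $m$ are dirty.*

*Proof.* Assume the statements for all earlier epochs. Then $x_m\in\mathcal B_{j,m}$ for honest $j$, and $g(m-1)+2\kappa+1\le D$.

**Regularity.** During period $m$, an honest agent predicts from some $\hat x_{j,m'}$ with $m-D\le m'\le m$. This point is within $\Delta_0\sigma$ of $x_{m'}$. By (9),
$$|\hat w_j[t]-w[t]|\le C\eta\le\rho/2\quad\text{throughout period }m.\tag{10}$$
This proves (a).

**Certification.** In any attempt up to period $m+D$, the point $x_m$ is certified, with $F=F^*$, by (4).

Conversely, suppose an honest $j$ certifies $x\in\mathcal B_{j,m}$ using $F$. Every $i$ with a path to $j$ avoiding $F\cup F^*$ satisfies $\|u_i-Y_i(x)_{I_i}\|\le1$. These agents form a detecting set, by (I). Lemma 4 gives
$$\|Y(x)-Y(x_m)\|\le\Delta_1,\qquad|\phi^T(x)-x_{m+1}|\le\Delta_0\sigma.\tag{11}$$
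In particular, a message that passes an honest agent's audit is $\tau$-valid at $x_m$.

**Recovery.** Put $k=m+g(m-1)$. By the end of period $k$, every honest agent has made its first attempt at $m$ and has entered all its records of epoch $m$. Older records have left the honest queues. A record of epoch $m$ in an honest queue waits for at most one record already in progress, so it is sent by the end of period $k+2\kappa$. Since $T>2D$, readers on honest paths assign it to the right epoch, and no other record takes its place.

Let $S$ be the set of honest agents troubled in epoch $m$. Every other honest agent has resolved $m$ and found no failing message. The messages it accepted are thus $\tau$-valid at $x_m$, and so are the messages it sent.

Suppose that $j\in S$ is still unresolved in period $k+2\kappa+1$. By the reporting rules, $j$ now holds records containing all the items in hypotheses (a) and (b) of Lemma 1. These records contain only honest samples and messages from honest agents outside $S$, so their contents are $\tau$-valid at $x_m$. This subfamily therefore yields a guess $x'$. Lemma 1 gives $\|Y(x')-Y(x_m)\|\le\Delta_2$, so $x_m$ is eligible in step 2 and the attempt succeeds.

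All honest agents thus resolve $m$. This proves (b) when $m$ is dirty, and (11) proves (c).

**Epochs that are not dirty.** Here all messages accepted by honest agents are $\tau$-valid at $x_m$, and no honest message is rejected by an honest agent. Each honest $j$ therefore has a first guess $x'$. Lemma 1 with $S=\{j\}$ gives $\|Y(x')-Y(x_m)\|\le\Delta_2$, so the first attempt succeeds. No honest agent is troubled, and no record of epoch $m$ enters an honest queue. This proves (d) and the remaining case of (b).

**Counting dirty epochs.** We first show that an honest sender notices its own bad messages. Suppose a slot-$r$ message from an honest $i$ fails the audit of an honest $i'$. Then some message that $i$ accepted in an earlier slot of that epoch fails the audit of $i$.

Suppose otherwise. By (11), the certified points of $i$ and $i'$ have $Y$-values within $2\Delta_1$ of each other. Each earlier accepted message is $2(r-1)\Delta_1$-valid at the point of $i$, and hence $2r\Delta_1$-valid at the point of $i'$. The sample $u_i$ is within $1+\Delta_1\le2r\Delta_1$ of the value predicted at the point of $i'$. Combining these assignments shows that the message passes the audit of $i'$, a contradiction.

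Now fix a shape that fails an honest audit in some epoch up to $m$, and let $m_0$ be the first such epoch. The shape determines the sender and the receiver. By the end of period $m_0+g(m_0)$, the receiver has blacklisted it. If the sender is honest, then by the same time it has blacklisted one of the subtrees below the root, and so it never sends this shape again. The shape can therefore make an epoch dirty, through a failed audit or a rejection, only within
$$[m_0,\ m_0+g(m_0)).$$

Every dirty epoch up to $m$ lies in one of at most $K$ such intervals. Let their left endpoints be $m_1\le m_2\le\cdots$. Put $A_0=1$ and $A_i=1+g(m_1)+\dots+g(m_i)$. At most $A_{i-1}$ epochs up to $m_i$ are dirty, so
$$g(m_i)\le2+(2\kappa+1)A_{i-1},\qquad A_i\le(2\kappa+4)A_{i-1}.$$
The total length of the intervals is at most $(2\kappa+4)^K=D_0$. This proves (e). ∎

### C.2 Proof of Theorem 3

By (10), the ideal execution always meets the error bound. Run the real and ideal executions with the same random strings and the same adversary strategy. They coincide until a *collision* occurs. A collision consists of an honest guess $x'$, an honest agent $i$ and an integer vector $a\ne u_i$ such that, in the period of the guess,
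$$\|a-Y_i(x')_{I_i}\|\le\Delta_2+1,\qquad a\equiv u_i\pmod{\pi_i}.$$
It suffices to bound the probability of a collision in the ideal execution.

If $\|Y(x')-Y(x_m)\|\le\Delta_2$, then $\|a-u_i\|\le2\Delta_2+2<T<\pi_i$, so a collision is impossible. Call every other guess *far*.

By Lemma 5, far guesses occur in at most $D_0$ epochs. Each agent makes at most $D$ attempts per epoch, with a constant number of guesses per attempt. The number of far guesses in the entire infinite execution is therefore bounded by a constant.

A guess, the samples it concerns, and whether it is far are all determined before the period's primes are drawn. For a far guess there are $O(1)$ relevant pairs $(i,a)$. Each has $\|a-u_i\|\le2^{O(T)}$, so a nonzero coordinate of $a-u_i$ has $O(T)$ prime divisors. Since $\pi_i$ is uniform on $T^2$ primes, the conditional probability of a collision is $O(1/T)$.

Summing over the far guesses, the probability that a collision ever occurs is $O(1/T)$. This is at most $\delta$ for large $T$. ∎

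### C.3 Proofs of the Corollaries

*Corollary 1.* The substitution $w[t]\mapsto2^{\alpha t}w[t]$ turns the problem into Definition 1 for the matrix $2^\alpha A$. Rescaling the state removes the restriction on $\eta$. Theorems 1–3 now apply. ∎

*Corollary 2.* For necessity, repeat Appendix A.2. In the proof of (II), the server adds at most $N\lceil T/\Gamma\rceil$ bits to each cut, and $\Gamma$ is arbitrary. In the proof of (I), define $S$ in $G^+$. If $S$ contains a designated agent, it contains all designated agents outside $F\cup F'$, and we treat the server as a member of $S$. Otherwise the server sends nothing to $S$.

For sufficiency, let the server relay bits for the ordered pairs of designated agents in turn. This adds a positive rate between every such pair, so all the required inequalities become strict. The proof of Theorem 3 uses the links only through the guarantee of $c_eT/R-O(1)$ bits per slot, which the relayed links also satisfy. ∎
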